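# Full-Feedback Q-Learning Without Episodes: Optimal Regret and the Price of Ignoring the State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Inventory is rarely discarded at the end of a season, so we study full-feedback reinforcement learning on one unbroken trajectory of length $T$. We propose a model-free algorithm, *Ratchet Q-Learning (RQL)*, with regret $\tilde O(\sqrt{BHT\log(SA)})$. Here $S$ and $A$ count states and actions, $H$ is the cycle length of the randomness, and $B$ bounds the span of the optimal bias. The algorithm does not know $B$, and the bound is optimal in the worst case.

We then determine whether the dependence on the state space can be removed. If the system has a reset action and $H=1$, the minimax regret is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{BT\log(SA)},\ (B^2T^2\log A)^{1/3}\Big\}\Big),$$
so the optimal state-free rate is $T^{2/3}$. Without a reset action, no sublinear state-free bound exists.

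As an application, we obtain $\tilde O(\sqrt T)$ regret for a non-discarding multi-product inventory model with cyclic demands, lead times, order limits and fixed joint-ordering costs. The previous rate for this family of models was $\tilde O(T^{5/6})$.

## 1 Introduction

In many operations problems, one observation of the randomness reveals what would have happened at every state and action. Gong and Simchi-Levi [GS20] call this *full feedback*. They use it to obtain episodic regret bounds that depend only logarithmically on the size of the state-action space. This paper asks what remains of that guarantee when the system is never restarted by the environment.

**Motivation** The episodic model clears all inventory after each cycle. The later article [GS24] drops this assumption. It keeps the $\sqrt T$ rate for lost sales with zero lead time, but reaches only $T^{5/6}$ for its full-feedback model, multi-product backlogging.

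Removing episodes creates two difficulties. The planning horizon grows with the desired accuracy, so the same data must support more and more Bellman updates. Also, the current state is now a function of the data on which the policy was trained. We show that the first difficulty costs only logarithmic factors when $S$ is polynomial in $T$. On unrestricted state spaces it raises the exponent to $2/3$, and the second difficulty can prevent learning altogether.

### 1.1 Prior Work

The closest papers are [GS20, GS24]. Episodic learning with side observations or exogenous inputs is developed further in [DMM+20, WSSW24, LCSD26, MSR26], and tight bounds for episodic lost-sales control appear in [HFZZ26]. For continuing MDPs with bandit feedback, the optimal leading term is of order $\sqrt{BSAT}$ [JOA10, BZ24].

Full feedback resembles a generative model, where $\tilde O(SAB/\epsilon^2)$ queries suffice for an $\epsilon$-optimal average reward [ZC24], even without knowledge of $B$ [ZC25]. Those results are model-based. They rest on leave-one-out arguments in the style of [AKY20], which need independent samples at different states. Under full feedback, a single random input drives all states. The best model-free bounds we know have $B^2$ in place of $B$ [ZX23, LBC25], which corresponds to regret $B\sqrt T$. We obtain the optimal dependence on $B$ with no independence across states.

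Several of our ingredients are borrowed:

- Monotone variance-reduced value iteration is from [SWW+18], and capping its increments is from [JKSW24].
- Dyadic partial sums are from [DNPR10], and were used for variance reduction in [AFKT21].
- Lemma 7 is a relative of the total-variance argument of [AMK13], applied to differences of iterates.
- Counting reachable states follows the trajectory trees of [KMN99].
- The lower bounds use the two-state gadget of [JOA10] and a form of overfitting familiar from adaptive data analysis [DFH+15].

**Table 1: Regret comparisons.** In our bounds, $\tilde O$ hides only powers of $\log T$.

| Algorithm | Setting | Regret |
|---|---|---|
| FQL [GS20] | episodic, full feedback | $\tilde O(H^2\sqrt T)$ |
| Mimic-QL [GS24] | non-discarding multi-product inventory | $\tilde O(T^{5/6})$ |
| RQL | continuing, full feedback | $\tilde O(\sqrt{BHT\log(SA)})$ |
| Restarted RQL | any state space, reset action, $H=1$ | $\tilde O((B^2T^2\log A)^{1/3})$ |

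## 2 Preliminaries

We consider an MDP with state set $\mathcal S$ and finite action set $\mathcal A$, where $|\mathcal S|=S$ and $|\mathcal A|=A\ge2$. If $\mathcal S$ is infinite, all given maps are assumed measurable. An infeasible action is treated as a copy of a feasible one.

In period $t$ the agent sees $x_t$ and picks $y_t$. The randomness $D_t$ is then realized, the reward is $r_t=r(x_t,y_t,D_t)\in[0,1]$, and the next state is $x_{t+1}=f(x_t,y_t,D_t)$. The $D_t$ are independent. Their laws are unknown and depend on $t$ only through the phase $t\bmod H$, which is part of the state.

A *sample* $Z$ is the randomness of one whole cycle, so samples are i.i.d. We write $r(x,y,Z)$ and $f(x,y,Z)$ for the values at the coordinate of $Z$ given by the phase of $x$. For a bounded function $u$ on $\mathcal S$, define
$$\bar r(x,y)=\mathbb E\,r(x,y,Z),\qquad \Delta u(x,y)=\mathbb E\big[u(f(x,y,Z))-u(x)\big],$$
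$$\Gamma u(x,y)=\mathbb E\big[(u(f(x,y,Z))-u(x))^2\big].$$

The MDP has *span at most* $B\ge1$ if some $g\in[0,1]$ and $b:\mathcal S\to[0,B]$ satisfy the Bellman equation
$$\max_y\big[\bar r(x,y)+\Delta b(x,y)\big]=g\qquad\text{for all }x.\tag{1}$$
Every finite weakly communicating MDP has finite span. Let $\pi^*(x)$ be a maximizer in (1), and define
$$\operatorname{Regret}(T)=Tg-\mathbb E\sum_{t=1}^T r_t .$$

For any bounded $\Phi$ chosen before period $s$, telescoping gives
$$\mathbb E\sum_{t=s}^{s'}r_t=\mathbb E\sum_{t=s}^{s'}(\bar r+\Delta\Phi)(x_t,y_t)+\mathbb E\big[\Phi(x_s)-\Phi(x_{s'+1})\big].\tag{2}$$
Taking $\Phi=b$ shows that $Tg$ is within $B$ of the best $T$-period reward achievable with known laws. It also shows that
$$\operatorname{Regret}(T)\le\operatorname{Regret}(T')+B\qquad\text{for }T'\ge T.\tag{3}$$

### 2.1 Full Feedback

The agent knows $r$ and $f$, and observes $D_t$ after acting. This covers the setting of [GS20], since $D_t$ may be the whole table of realized rewards and transitions. We assume no concavity, monotonicity or continuity.

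### 2.2 Resets

An MDP with $H=1$ is *resettable* if there are a known action $y_0$ and a known state $x_0$ with $f(x,y_0,d)=x_0$ for all $x$ and $d$. Resetting is optional, and the benchmark need never do it.

## 3 Algorithms

Given $n\ge4$ samples, let $L$ be the largest integer with $(L+1)2^L\le n$, and put $J=2^L$. Then $1\le L\le\log_2 n$ and $J\ge n/(6L)$.

The basic routine has a target $\rho\in\{1/J,2/J,3/J,\dots,1\}$, a step $\eta\in\{1/J,2/J,4/J,\dots,1\}$, and a confidence level $\iota\ge1$. Put $\lambda=\sqrt{\eta\iota}$, so that $\eta\le\lambda$. The pair $(\rho,\eta)$ is *admissible* if $\lambda L\le1/12$. There are at most $n$ admissible pairs.

The routine builds functions $0=V^0\le V^1\le\dots\le V^{J-1}$, each exceeding its predecessor by at most $\eta$. Let $j_i=2^i\lfloor j/2^i\rfloor$. For $0\le j<J$ and $0\le i<L$, define
$$U_i=2^i\eta,\qquad u_i^j=V^{j_i}-V^{j_{i+1}},\qquad w_i^j=2V^{j_i}-\frac{(u_i^j)^2}{U_i},\qquad \Phi^j=V^j-3\lambda\sum_{i<L}w_i^j .$$
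Then $0\le u_i^j\le U_i$ and $\sum_{i<L}u_i^j=V^j$. Also, $u_i^j$ depends on $j$ only through $j_i$.

**Algorithm 1: Ratchet$(\rho,\eta,\iota)$**

1. Set $V^0=0$ and $\Phi=0$, and let $\pi$ play an arbitrary fixed action. Let $\hat r(x,y)$ be the average of $r(x,y,Z)$ over $J$ samples.
2. For $j=0,\dots,J-2$:
   - For each $i<L$ such that $2^i$ divides $j$, take $2^i$ unused samples. For all $(x,y)$, overwrite $E_i(x,y)$ with the average over these samples of
   $$\xi+\lambda\xi^2/U_i,\qquad\text{where }\xi=u_i^j(f(x,y,Z))-u_i^j(x).$$
   - Set $Q^j(x,y)=V^j(x)+\hat r(x,y)+\sum_{i<L}E_i(x,y)+(L+1)\lambda$.
   - If $\max_yQ^j(x,y)\ge V^j(x)+\rho$, *lift* $x$ by setting $V^{j+1}(x)=V^j(x)+\eta$. Otherwise set $V^{j+1}(x)=V^j(x)$.
   - Wherever $\Phi^{j+1}(x)>\Phi(x)$, set $\Phi(x)=\Phi^{j+1}(x)$ and $\pi(x)=\arg\max_yQ^j(x,y)$.
3. Return $\pi$. The run *succeeds* if every state was lifted at least once.

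A run uses at most $(L+1)J\le n$ samples.

**Main Idea of Algorithm 1** The routine tests whether average reward $\rho$ is attainable. Since $V$ moves slowly, its increment over $2^i$ iterations can be estimated from only $2^i$ samples. No sample is applied to a function that it helped to build, so dependence across states is harmless.

Bounding the increments by their range would give regret $B\sqrt T$. Instead, we show that each quadratic bonus is at most a constant plus the drift of an explicit function. These functions are absorbed into $\Phi^j$, and the action at $x$ is read off at the iteration where $\Phi^j(x)$ peaks.

**Algorithm 2: Ratchet Q-Learning (RQL)**

Act arbitrarily for four cycles. Then, for $n=4,8,16,\dots$:

1. Set $\iota=\log(4SAn^4)$. Run Ratchet on the first $n$ cycles for every admissible pair.
2. Among successful runs, pick one with the largest *score* $\rho-18\lambda L$.
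3. Follow its policy during cycles $n+1,\dots,2n$. If no run succeeds, act arbitrarily.

In a resettable MDP, an *$m$-round* of $\pi$ consists of one reset followed by $m-1$ periods of $\pi$. Let $G(\pi,m)$ be the expected reward of those $m-1$ periods, divided by $m$.

**Algorithm 3: Restarted RQL**

Act arbitrarily for eight periods. Then, for $n=4,8,16,\dots$:

1. For each $m\in\{1,2,4,\dots,n\}$, set $\iota=\log(12n^3A^m)$ and run Ratchet on $D_1,\dots,D_n$ for every admissible pair. Each run, successful or not, gives a candidate $(\pi,m)$.
2. Estimate $G(\pi,m)$ by the average $\hat G$ over $n/m$ rounds simulated on disjoint parts of $D_{n+1},\dots,D_{2n}$.
3. Pick a candidate maximizing $\hat G-\sqrt{2m\log n/n}$, and repeat its rounds during periods $2n+1,\dots,4n$. If there is no candidate, act arbitrarily.

On an infinite state space, Ratchet is evaluated by a finite recursion at the states where it is needed. This can take exponential time, so our claim for Algorithm 3 is statistical.

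## 4 Main Results

Throughout, $T\ge2$ and implied constants are absolute. Neither algorithm knows $B$ or $T$.

**Theorem 1.** *On every finite full-feedback MDP with span at most $B$, RQL has*
$$\operatorname{Regret}(T)=O\big(\sqrt{BHT\log(SAT)}\,\log^{3/2}T\big).$$

**Theorem 2.** *On every resettable full-feedback MDP with span at most $B$, whatever its state space, Restarted RQL has*
$$\operatorname{Regret}(T)=O\big((B^2T^2\log A)^{1/3}\log^2T\big).$$

**Theorem 3.** *Let $B\ge4$, $A\ge3$ and $768\le S\le\infty$. For every algorithm and every $T$, some resettable full-feedback MDP with at most $S$ states, $A$ actions and span at most $B$ has*
$$\operatorname{Regret}(T)=\Omega\Big(\min\Big\{T,\ \sqrt{BT\log(SA)},\ (B^2T^2\log A)^{1/3}\Big\}\Big).$$
*For every $H$ and $A\ge257$, some instance with cycle length $H$, $2H$ states and span at most $B$ has regret $\Omega(\min\{T,\sqrt{BHT\log A}\})$.*

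**Theorem 4.** *Let $B\ge4$ and $768\le S<\infty$. For every algorithm and every $T$, some full-feedback MDP with $H=1$, two actions, at most $S$ states and span at most $B$ has*
$$\operatorname{Regret}(T)=\Omega(\min\{T,\ B\log S\}).$$

Theorems 1–3 determine the minimax regret of resettable problems jointly in $S$, $A$, $B$ and $T$, up to powers of $\log T$. Theorems 1 and 4 show that, without resets, small average regret requires about $B\log S$ periods, even with two actions.

## 5 Overview of Proof

Fix one admissible run of Ratchet. Let $\Phi=\max_{j<J}\Phi^j$ and $\pi$ be its final values. The lemmas below are proved in Appendix B.

Call a state $x$ *accurate* if, for all $y$ and all $j\le J-2$, the following holds at $(x,y)$:
$$\bar r+\Delta V^j\ \le\ Q^j-V^j\ \le\ \bar r+\Delta V^j+3\lambda\sum_{i<L}\frac{\Gamma u_i^j}{U_i}+4\lambda L.\tag{4}$$

**Lemma 5.** *Each fixed state is accurate with probability at least $1-\delta$, where $\delta=4JAe^{-\iota}$.*

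Optimism keeps a state from falling far behind its successors, under any action.

**Lemma 6.** *If $x$ is accurate, then $\Delta V^j(x,y)\le2$ for all $y$ and all $j<J$.*

This controls the second moments at every dyadic scale.

**Lemma 7.** *If $x$ is accurate, then $\Gamma u_i^j(x,y)/U_i\le4-\Delta w_i^j(x,y)$ for all $y$, $i$ and $j$.*

The bonuses can therefore be moved into a potential that certifies the policy state by state.

**Lemma 8 (certificate).** *We have $0\le\Phi\le J\eta$. If $x$ is accurate and was lifted at least once, then*
$$(\bar r+\Delta\Phi)(x,\pi(x))\ge\rho-17\lambda L .$$

Lemma 8 does not involve $B$, which is why the algorithms need not know it. The span enters only in showing that states get lifted.

**Lemma 9.** *Suppose $\rho\le g-\eta$ and $(J-1)\eta\ge2B$. If all states are accurate, the run succeeds. On any state space, each fixed state is lifted with probability at least $1-2J\delta$.*

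Both upper bounds compare the algorithm's choice with one *reference run*. Given $n$ and $\iota$, let $\eta_*$ be the power of two in $[4B/J,8B/J)$, and set
$$\lambda_*=\sqrt{\eta_*\iota},\qquad \epsilon=20\lambda_*L=O\big(\sqrt{B\iota/n}\,\log^{3/2}n\big).\tag{5}$$
If $\epsilon\ge g$, any behavior has regret at most $\epsilon$ per period. Otherwise $\lambda_*L<1/20$ and $2\eta_*<g$. In that case there is a grid point $\rho_*\in[g-2\eta_*,\,g-\eta_*]$. The pair $(\rho_*,\eta_*)$ is admissible and satisfies the hypotheses of Lemma 9.

Now we can prove Theorem 1. Consider the epoch that follows cycle $n$, and assume $\epsilon<g$. By Lemma 5, all states are accurate in all runs, except with probability $nS\delta\le n^{-2}$.

On this event the reference run succeeds, and its score is at least $g-2\eta_*-18\lambda_*L\ge g-\epsilon$. The selected run also succeeds and has at least this score, so Lemma 8 applies to it at every state. By (2), from whatever state the epoch starts, its conditional expected reward is at least
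$$Hn(\rho-17\lambda L)-J\eta\ \ge\ Hn(\rho-18\lambda L)\ \ge\ Hn(g-\epsilon).$$
The epoch therefore has regret at most $Hn\epsilon+H/n$.

The theorem is trivial if $T\le\max\{4H,B\}$. Otherwise, use (3) to complete the last epoch, and sum over powers of two $n<T/H$:
$$\operatorname{Regret}(T)\le B+5H+\sum_nO\big(H\sqrt{Bn\log(SAT)}\,\log^{3/2}T\big)=O\big(\sqrt{BHT\log(SAT)}\,\log^{3/2}T\big).\quad\square$$

### 5.1 Proof for Restarted RQL

Fix $n$ and $m$, and suppose $\epsilon<g$ in (5). Call a state *bad* if, in the reference run, it is inaccurate or never lifted. By Lemmas 5 and 9, each fixed state is bad with probability at most $3J\delta\le12n^2Ae^{-\iota}$.

Consider a round of the reference policy $\pi$ on fresh randomness, and condition on that randomness. Over all action sequences, the round can make decisions at no more than $1+A+\dots+A^{m-2}\le A^{m-1}$ states after its reset. These states are independent of the training samples. So the round makes a decision at a bad state with probability at most $12n^2A^me^{-\iota}=1/n$.

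Since $0\le\Phi\le8B$, Lemma 8 gives, at every state,
$$(\bar r+\Delta\Phi)(x,\pi(x))\ge\rho_*-17\lambda_*L-9B\cdot\mathbf 1\{x\text{ is bad}\}.$$
By (2),
$$m\,\mathbb E\,G(\pi,m)\ge(m-1)(\rho_*-17\lambda_*L-9B/n)-8B.$$
As $m\le n$, it follows that $\mathbb E\,G(\pi,m)\ge g-\epsilon-18B/m$.

There are at most $n^2$ candidates. By Hoeffding's inequality, each has $|\hat G-G|$ at most its own penalty $\sqrt{2m\log n/n}$, except with total probability $2n^{-2}$. The epoch consists of complete rounds. Its regret per period is therefore at most
$$\epsilon+\frac{18B}m+2\sqrt{\frac{2m\log n}{n}}+\frac2{n^2}=O\Big(\sqrt{\frac{Bm\log A}{n}}\,\log^2n+\frac Bm\Big).$$
This also holds when $\epsilon\ge g$, so it holds for every $m$ in the grid.

If $n\ge B^2\log A$, then $(Bn/\log A)^{1/3}$ lies in $[1,n]$. Taking $m$ within a factor of two of it gives regret $O((B^2\log A/n)^{1/3}\log^2n)$ per period. For smaller $n$ this bound is trivial. Summing over epochs and applying (3) proves Theorem 2 for $T\ge B$. For $T<B$ the theorem is trivial. $\square$

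## 6 Example Applications: Inventory Control and More

### 6.1 Inventory Control

A retailer manages $I$ products with lead time $\ell\ge0$. Unmet demand is backlogged and observed, and stock is never discarded. We assume the following.

- Demand vectors lie in $\{0,\dots,\bar d\}^I$. They are independent over time, with unknown laws of period $H$, and may be arbitrarily dependent across products.
- Each product has expected demand at least $\mu>0$ per cycle. The retailer does not know $\mu$.
- Orders lie in $\{0,\dots,C\}^I$, where $C>\bar d$. After ordering, each inventory position must be an integer in $[-M,M]$.
- The period cost is any known function of the state, order and demand, scaled to $[0,1]$. It may include holding costs, backlogging costs and a fixed joint-ordering cost.

The state consists of the phase, the inventory positions and the last $\ell$ orders. The reward is one minus the cost.

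**Lemma 10.** *This MDP has span at most*
$$B=O\Big(\ell+\frac{M}{C-\bar d}+\frac{IH(M+H\bar d)}{\mu}\Big).$$

**Our result:** Here $\log(SA)=O(\log H+I(\ell+1)\log(M+C))$. By Theorem 1 and Lemma 10, RQL has regret
$$\tilde O\Big(\sqrt{BHI(\ell+1)\,T\log(M+C)}\Big)$$
against the optimal policy that knows the demand laws. The bound on $B$ does not depend on the unit in which stock is measured, so finer units affect only the logarithm.

**Comparison with existing Q-learning algorithms:** Mimic-QL [GS24] has regret $\tilde O(T^{5/6})$ for non-discarding multi-product backlogging with lead times, order limits and fixed joint-ordering costs. We obtain $\tilde O(\sqrt T)$ for a model with all these features. The boundedness and integrality conditions above are our own formulation.

### 6.2 Other Example Applications

**Generative models.** Let a sample consist of one query at every state-action pair. The proof of Theorem 1 shows that, with probability at least $1-n^{-2}$, the selected deterministic policy has average reward at least $g-\epsilon$ from every state, with $\epsilon$ as in (5).

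The exhaustive search can be replaced by bisection over $\rho$, separately for each $\eta$. For $\eta_*$, every target at most $g-\eta_*$ succeeds, so bisection finds a successful target of at least $g-2\eta_*$. This is all that the proof uses, and it takes $O(\log^2n)$ runs.

If each run receives fresh samples, no sample needs to be stored. A run keeps only $O(L)$ tables of size at most $SA$. Hence $O(SA\log n)$ memory suffices to attain the optimal query complexity $SAB/\epsilon^2$, up to logarithmic factors.

## 7 Conclusion

Full feedback supports span-optimal $\sqrt T$ regret on a single trajectory, with logarithmic dependence on the state-action space. Removing the remaining dependence on the states raises the optimal rate to $T^{2/3}$ when resets are available, and is impossible in general without them.

One range remains open. Without resets, with $H=1$ and a bounded number of actions, our bounds do not match for $(BT)^{1/3}\ll\log S\ll T/B$.

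# Appendices

## A Proofs for Lower Bounds

### A.1 Proof of Theorem 3

The agent must spell out a secret word. Spelling earns almost the optimal reward, so the word can be long while the span stays small.

**Construction.** Let $a=A-1$, and fix $k\ge0$ with $N=a^{k+1}\ge256$. With the convention $B/0=\infty$, put
$$p=\frac1B,\qquad \varepsilon=\min\Big\{1,\ \frac Bk,\ \sqrt{\frac{B\log N}{4T}}\Big\}.$$
The actions are the letters in $[a]$ and a reset, which pays $0$. The states are the words of length less than $k$, and the pairs $(v,z)\in[a]^k\times\{0,1\}$. A word $v$ of length $k$ is identified with $(v,0)$. There are at most $3a^k$ states. The initial state and the reset state are both the empty word.

The randomness consists of independent bits $D^{\rm exit}$ and $D^\omega$, for $\omega\in[a]^{k+1}$. All have mean $p$, except that $D^\theta$ has mean $p(1+\varepsilon)$ for one secret $\theta$. A letter $y$ acts as follows.

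- At a word shorter than $k$, it is appended, and the reward is $1/2$.
- At $(v,0)$, the reward is $0$. The state becomes $(v,1)$ if $D^{vy}=1$, and is otherwise unchanged.
- At $(v,1)$, the reward is $1$. The state becomes $(v,0)$ if $D^{\rm exit}=1$, and is otherwise unchanged.

**Span.** Let
$$g=\frac{1+\varepsilon}{2+\varepsilon},\qquad \sigma=g-\frac12\in\Big[\frac\varepsilon6,\frac\varepsilon4\Big],\qquad \beta=\frac{1-g}p\le\frac B2.$$
Set $b=-(k-i)\sigma$ at the prefix of $\theta$ of length $i\le k$. Set $b=-k\sigma-g$ at every other word, and $b(v,1)=b(v,0)+\beta$. We evaluate $\bar r+\Delta b$.

- A reset gives at most $g$, with equality at words that are not prefixes of $\theta$.
- At a prefix shorter than $k$, the correct letter gives $1/2+\sigma=g$. Every other letter at a word shorter than $k$ gives at most $1/2$.
- At $(v,0)$, a letter gives $p(1+\varepsilon)\beta=g$ if $vy=\theta$, and $p\beta=1-g\le g$ otherwise.
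- At $(v,1)$, every letter gives $1-p\beta=g$.

The range of $b$ has length at most $\beta+k\sigma+g\le B/2+B/4+1\le B$. After shifting $b$ by a constant, (1) holds.

**Regret.** Let $F_{t,\theta}$ be the event that in period $t$ the state is $(v,0)$ and the action $y$ satisfies $vy=\theta$. Let $\Phi$ equal $1/(2p)$ at the states $(v,1)$, and $0$ elsewhere. Then $(\bar r+\Delta\Phi)(x_t,y_t)\le\frac12+\frac\varepsilon2\mathbf 1_{F_{t,\theta}}$. By (2),
$$\operatorname{Regret}(T)\ge\frac{\varepsilon T}6-\frac\varepsilon2\sum_{t\le T}\mathbb P_\theta(F_{t,\theta}).$$

Let $\mathbb P_0$ be the law under which all bits have mean $p$. Over $T$ periods, the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ has second moment
$$\Big(1+\frac{p\varepsilon^2}{1-p}\Big)^T\le e^{2Tp\varepsilon^2}\le\sqrt N.$$
By Cauchy–Schwarz, $\mathbb P_\theta(F_{t,\theta})\le N^{1/4}\,\mathbb P_0(F_{t,\theta})^{1/2}$. For fixed $t$ the events $F_{t,\theta}$ are disjoint, so the average of this bound over $\theta$ is at most $N^{-1/4}\le1/4$. Some $\theta$ therefore has regret at least $\varepsilon T/24$.

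**Choice of $k$.** Let $k_S$ be the largest $k$ with $3a^k\le S$, taken to be infinite if $S=\infty$. Put
$$\kappa=(BT/\log A)^{1/3},\qquad k=\min\{k_S,\max\{7,\lfloor\kappa\rfloor\}\}.$$
Since $a^{k_S+1}\ge\max\{S/3,a\}$, we have $N\ge256$ and $\log N=\Omega(\min\{\log(SA),\kappa\log A\})$. Also $B/k\ge\min\{4/7,B/\kappa\}$. The first claim follows because
$$TB/\kappa=\sqrt{BT\kappa\log A}=(B^2T^2\log A)^{1/3}.$$

**Cyclic randomness.** Take $k=0$, so that $N=A-1$. Add the phase to the state, and give each phase its own independent uniform secret. The same $g$ and $b$ solve (1). Before any period $t\le T$, at most $T/H$ observations have the phase of $t$. Conditioning on the other secrets, the regret argument applies with $\varepsilon=\min\{1,\sqrt{BH\log N/(4T)}\}$. $\square$

### A.2 Proof of Theorem 4

Here the state records the data, and always poses a question that the data have not answered.

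**Construction.** Let $M$ be the largest even integer with $2^{M+1}\le S$, so $M\ge8$. A state is a pair $(q,z)$ with $q\subseteq[M]$, $|q|\le M/2$ and $z\in\{0,1\}$. For each $q$, fix a superset $\bar q\subseteq[M]$ of size exactly $M/2$. The actions are $0$ and $1$, the reward is $z$, and the initial state is $(\emptyset,0)$.

The secret consists of a bit $\theta_R$ for each set $R\subseteq[M]$ of size $M/2$. With probability $1-2/B$, the randomness is blank and the state is unchanged. Otherwise it is a *signal*, which displays a uniform index $i\in[M]$ and all bits $\theta_R$ with $i\notin R$. A signal has two effects, in this order:

1. If $i\notin\bar q$, then $z$ is overwritten by $\mathbf 1\{y=\theta_{\bar q}\}$.
2. The index $i$ is added to $q$. If $q$ then has more than $M/2$ elements, it is emptied.

The bit in the first effect is read from the signal, so $f$ does not depend on the secret. In every state, $z$ is overwritten with probability $1/B$. Hence (1) holds with $g=1$ and $b=Bz$.

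**Regret.** Draw the secret bits independently and uniformly, and put $t_0=\min\{T,\lfloor BM/16\rfloor\}$. By Markov's inequality, with probability at least $3/4$ there are at most $M/2$ signals in the first $t_0$ periods. Condition on any such sequence of signal times and indices.

Whenever $z$ is overwritten in these periods, all earlier indices belong to $\bar q$. So $\theta_{\bar q}$ has never been displayed, and it is independent of the action. Thus $z=0$ with conditional probability at least $1/2$ in each of these periods. No reward exceeds $g$, so the regret averaged over secrets is at least $3t_0/8$. $\square$

## B Missing Proofs for RQL

**Proof (Lemma 5).** For $|s|\le1/4$,
$$e^{-s-s^2}\le1-s,\qquad e^{s+s^2}\le1+s+3s^2.$$
The first is the standard bound $\log(1-s)\ge-s-s^2$. The second follows from $e^v\le1+v+v^2$ with $v=s+s^2$.

Let $X_1,\dots,X_N$ be i.i.d. copies of $X\in[-1,1]$. Apply these inequalities with $s=\lambda X$, take expectations, and use Markov's inequality on the product. Except with probability $2e^{-\iota}$,
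$$\mathbb EX-\frac{\iota}{\lambda N}\le\frac1N\sum_{k=1}^N(X_k+\lambda X_k^2)\le\mathbb EX+3\lambda\,\mathbb EX^2+\frac\iota{\lambda N}.$$

When $E_i$ is overwritten at iteration $j$, the function $u_i^j$ depends only on samples used earlier. Condition on them, and take $X=\xi/U_i$ and $N=2^i$. Since $U_i\iota/(\lambda N)=\eta\iota/\lambda=\lambda$, at any fixed $(x,y)$ we get
$$\Delta u_i^j-\lambda\le E_i\le\Delta u_i^j+3\lambda\,\Gamma u_i^j/U_i+\lambda.$$
Both $E_i$ and $u_i^j$ stay unchanged until the next overwrite.

By Hoeffding's inequality and $J\eta\ge1$, we also have $|\hat r-\bar r|\le\lambda$ at $(x,y)$, except with probability $2e^{-\iota}$.

There are at most $2J$ batches, including the reward batch, and $A$ actions. So all these bounds hold at $x$ except with probability $4JAe^{-\iota}$. Summing them gives (4), because $\sum_iu_i^j=V^j$ and $2(L+1)\le4L$. $\square$

**Proof (Lemma 6).** We use induction, starting from $\Delta V^0=0$. In one iteration, no value rises by more than $\eta$. If $x$ is lifted at iteration $j$, then $\Delta V^{j+1}(x,y)\le\Delta V^j(x,y)$. Otherwise the left side of (4) gives $\Delta V^j(x,y)<\rho\le1$, so $\Delta V^{j+1}(x,y)\le1+\eta\le2$. $\square$

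**Proof (Lemma 7).** Write $u=u_i^j$, and evaluate everything at $(x,y)$. Expanding the square gives
$$\Gamma u=\Delta(u^2)-2u(x)\,\Delta u.$$
By Lemma 6,
$$-\Delta u=\Delta V^{j_{i+1}}-\Delta V^{j_i}\le2-\Delta V^{j_i},$$
and the right side is nonnegative, again by Lemma 6. Since $0\le u(x)\le U_i$,
$$\frac{\Gamma u}{U_i}\le\frac{\Delta(u^2)}{U_i}+4-2\Delta V^{j_i}=4-\Delta w_i^j.\qquad\square$$

**Proof (Lemma 8).** We first show that $w_i^j$ is nondecreasing in $j$. It can change only when $(j+1)_i=j_i+2^i$. There are two cases.

- If $(j+1)_{i+1}=(j+1)_i$, then $u_i^{j+1}=0$ and $w_i^{j+1}=2V^{(j+1)_i}\ge2V^{j_i}$.
- Otherwise $(j+1)_{i+1}=j_i$. With $u=u_i^{j+1}\in[0,U_i]$, we get $w_i^{j+1}=2V^{j_i}+2u-u^2/U_i\ge2V^{j_i}$.

In both cases $w_i^{j+1}\ge2V^{j_i}\ge w_i^j$. Since $w_i^0=0$, we also have $0\le w_i^j\le2V^j$. Together with $6\lambda L\le1/2$, this yields
$$\tfrac12V^j\le\Phi^j\le V^j,\qquad\Phi^{j+1}-\Phi^j\le V^{j+1}-V^j.\tag{6}$$
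In particular, $0\le\Phi\le J\eta$.

Suppose $x$ was lifted. Then $\Phi(x)>0=\Phi^0(x)$ by (6). Let $j+1$ be the first index at which the maximum $\Phi(x)$ is attained. By construction, $\pi(x)$ maximizes $Q^j(x,\cdot)$. Since $\Phi^{j+1}(x)>\Phi^j(x)$, (6) shows that $x$ was lifted at iteration $j$ and that $\Phi^j(x)\ge\Phi(x)-\eta$.

Because $\Phi^j\le\Phi$ everywhere, we have $\Delta\Phi^j\le\Delta\Phi+\eta$ at $(x,\pi(x))$. At this pair, the lifting rule, (4) and Lemma 7 give
$$\rho\le Q^j-V^j\le\bar r+\Delta\Phi^j+16\lambda L\le\bar r+\Delta\Phi+\eta+16\lambda L.$$
Finally, $\eta\le\lambda L$. $\square$

**Proof (Lemma 9).** Given the samples, let $p_j(x)$ be the probability that a fresh trajectory of $\pi^*$ from $x$ is at an inaccurate state at one of the times $0,\dots,j-1$. Then $p_0=0$, and $p_j$ is nondecreasing in $j$. We claim that
$$V^j(x)\ge j\eta\,(1-p_j(x))+b(x)-B.\tag{7}$$
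This holds for $j=0$. For the inductive step there are three cases.

- If $x$ is inaccurate, then $p_{j+1}(x)=1$, so the required lower bound is nonpositive.
- If $x$ is lifted at iteration $j$, the left side grows by $\eta$ and the right side by at most $\eta$.
- If $x$ is accurate and is not lifted, let $x'$ be its random successor under $\pi^*$. Then $\mathbb E\,p_j(x')=p_{j+1}(x)$. By (4), the inductive hypothesis and (1),
$$V^{j+1}(x)>\bar r(x,\pi^*(x))+\mathbb E\,V^j(x')-\rho\ge g-\rho+j\eta\,(1-p_{j+1}(x))+b(x)-B.$$
This suffices because $g-\rho\ge\eta$.

If $x$ is never lifted, then (7) and $(J-1)\eta\ge2B$ force $p_{J-1}(x)\ge1/2$. This is impossible when all states are accurate.

In general, the trajectory of $\pi^*$ is independent of the samples, so Lemma 5 gives $\mathbb E\,p_{J-1}(x)\le J\delta$. Markov's inequality finishes the proof. $\square$

## C Missing Proofs for Inventory Control

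**Proof (Lemma 10).** Let $v_\gamma$ be the optimal value with discount factor $\gamma$. Start a leader and a follower in two states of the same phase, and give them the same demands. The leader acts optimally. For each product, the follower orders the amount in $\{0,\dots,C\}$ that brings its post-order position closest to the leader's. This is feasible, because pre-order positions lie in $[-M-\bar d,M]$ and $C>\bar d$.

The follower could always copy the leader's order. So, for each product, the follower's position minus the leader's moves toward zero, never changes sign, and stays at zero once it gets there.

- While the difference is negative, the follower orders $C$, and its position rises by at least $C-\bar d$ per period. This lasts at most $1+2M/(C-\bar d)$ periods.
- While the difference is positive, the follower orders nothing. This ends by the time cumulative demand reaches $2M$. By Wald's identity, that takes at most $(2M+H\bar d)/\mu$ cycles in expectation.

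Once all positions agree, subsequent orders agree, and after $\ell+1$ more periods the states coincide. The expected coupling time is thus at most
$$B_0=\ell+3+\frac{2M}{C-\bar d}+\frac{IH(2M+H\bar d)}\mu.$$
Rewards lie in $[0,1]$, so values of $v_\gamma$ in the same phase differ by at most $B_0$.

Along an optimal trajectory, $|v_\gamma(x_1)-\mathbb E\,v_\gamma(x_{s+1})|\le s$. Advancing fewer than $H$ periods aligns any two phases, so $\max v_\gamma-\min v_\gamma\le B_0+H$.

Let $\gamma\uparrow1$ along a sequence on which $v_\gamma-\min v_\gamma\to b$ and $(1-\gamma)\min v_\gamma\to g$. The discounted Bellman equation converges to (1), with $0\le b\le B_0+H$. Since $\mu\le H\bar d$, this bound has the stated order. $\square$
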